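# Lower Confidence Bounds for Quadratic Forms in the Precision Matrix of a Singular Wishart Distribution and Their Near-Optimality at Each Regular Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be a Wishart matrix with $n$ degrees of freedom, dimension $p>n$ and covariance matrix $\Sigma$, and let $u$ be a given unit vector. A lower confidence bound for $u^t\Sigma^{-1}u$ is constructed from ridge-type statistics with complex ridge parameters. It uses no prior information on $\Sigma$ and is valid in finite samples for every positive definite $\Sigma$.

Its error is determined at each *regular* pair $(\Sigma,u)$. Regularity means that $p$ is polynomial in $n$, that $(u^t\Sigma u)(u^t\Sigma^{-1}u)$ is bounded, and that for some scale $\tau_*$ at least $(1+c)n$ eigenvalues are no smaller than $\tau_*$ while $\log|I+\Sigma/\tau_*|=O(n)$. The relative error is bounded by the value of an explicit extremal problem for holomorphic functions. No valid bound improves on this value by more than a factor $n^{o(1)}$ at all rotations of $\Sigma$ about $u$.

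Two applications are given for large $n$, with $p/n$ bounded away from one and infinity. The first is a weight on the null space of $W$ that improves Moore-Penrose type estimators for every $\Sigma$ and approaches the best weight for well-conditioned $\Sigma$. The second is a consistent estimator of the quadratic discriminant scores of well-conditioned populations.

*Key words and phrases:* Conformal map, discriminant analysis, dominance property, instance optimality, one-sided inference, precision matrix, ridge-type estimator, singular Wishart.

## 1 Introduction

Many multivariate procedures call for $\Sigma^{-1}$ even when the sample covariance matrix has no inverse. Kubokawa and Srivastava (2005) approached this difficulty through a Stein-Haff identity for the singular Wishart distribution, and their dominance results hold for every positive definite $\Sigma$. Their identity, however, reaches only the part of $\Sigma^{-1}$ that acts on the span of the sample. Their evidence that a discriminant rule can come close to the rule with known parameters is numerical. Both matters lead to one question: how much of a quadratic form in $\Sigma^{-1}$ can be recovered by a procedure that has to be correct for every $\Sigma$?

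To state the problem, let $Y$ be a $p\times n$ matrix with independent $\mathcal N_p(0,\Sigma)$ columns, where $\Sigma>0$ and $p>n$, and put $W=YY^t$. For a given unit vector $u$, the parameter of interest is
$$\theta=u^t\Sigma^{-1}u .$$
Diagonal entries of the precision matrix and Mahalanobis scores are of this form. Also, $1/\theta$ is the residual variance in a regression whose design covariance is unknown.

For known design covariance, this variance was studied by Dicker (2014) and Janson, Barber and Candès (2017); see also Chen, Liu and Mukherjee (2024). For unknown covariance, impossibility results were given by Eldan (2011), Verzelen and Gassiat (2018) and Kong and Valiant (2018). The last paper is the closest to ours. It obtains consistent estimators for $p>n$ by polynomial approximation, taking bounds on the eigenvalues as input, and it proves worst-case lower bounds. It also shows that, without such bounds, zero noise cannot be distinguished from pure noise when $n/p$ is small. More recently, Hong, Li and Pan (2026) proposed an estimator of precision quadratic forms for $p>n$. Lu (2026) studied optimal estimation of linear regression functionals for $p/n>1$ and a spectrum in a fixed interval.

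Here the eigenvalue bounds are removed from the procedure, and the worst case is replaced by the individual pair $(\Sigma,u)$. In view of the impossibility results, we ask for a one-sided statement. Section 2 constructs a lower confidence bound $\hat\theta$ that is valid for all $\Sigma$, and defines a function $\Lambda=\Lambda_{\Sigma,u}$. For the regular pairs defined there, the relative error of $\hat\theta$ is at most $\Lambda(n^{-1/2+\varepsilon})$. Every valid competitor has relative error at least a constant times $\Lambda(n^{-1/2-\varepsilon})$ at some rotation of $\Sigma$ about $u$. Regularity allows arbitrarily small eigenvalues, large spikes and gaps in the spectrum. We know of no earlier result of this kind for $p>n$. Section 3 returns to the two problems of Kubokawa and Srivastava, and all proofs are in the Appendix.

Several ideas are borrowed. One-sided inference for functionals that admit no two-sided bounds was developed by Donoho (1988), and benchmarks at individual parameter points by Cai and Low (2015). The resolvent approximation used below is familiar from Mestre (2008) and Knowles and Yin (2017); we need a version whose error bound is observable for every $\Sigma$. El Karoui (2008) fitted a spectral measure by linear programming. The plane domain in Section 2.2 occurs in Silverstein and Choi (1995) and, in an additive form, in Biane (1997). Products over distinct indices were used as estimators by Kong and Valiant (2017). Here they are used, with $n$ and $p$ interchanged, to prove the lower bound.

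## 2 Lower confidence bounds for a quadratic form

Rotate the coordinates so that $u$ is the first basis vector, and write
$$Y=\begin{pmatrix}y^t\\X\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\sigma_{11}&c^t\\c&\Gamma\end{pmatrix},\qquad \sigma^2=\sigma_{11}-c^t\Gamma^{-1}c=1/\theta .$$
Let $\tau_1,\dots,\tau_{p-1}$ be the eigenvalues of $\Gamma$, and choose an eigenbasis in which $c$ has coordinates $c_j\ge0$. Put $\mu_j=c_j^2/\tau_j$, $\tau_0=0$ and $\mu_0=\sigma^2$. Then
$$y=\sum_{j=0}^{p-1}\sqrt{\mu_j}\,g_j,\qquad V:=\frac1nX^tX=\frac1n\sum_{j=0}^{p-1}\tau_jg_jg_j^t, \tag{2.1}$$
where the $g_j$ are independent $\mathcal N_n(0,I)$. The measure $\mu=\sum_j\mu_j\delta_{\tau_j}$ has total mass $\sigma_{11}$, and its atom at zero is $1/\theta$. Write $F_\mu(w)=\int(\tau-w)^{-1}\mu(d\tau)$.

### 2.1 A ridge-type bound

For $\operatorname{Im}z>0$, define
$$\hat m(z)=\frac1n\operatorname{tr}(V-zI)^{-1},\qquad \hat F(z)=\frac1n y^t(V-zI)^{-1}y,$$
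$$\hat w(z)=-1/\hat m(z),\qquad \chi(z)=\operatorname{Im}z\cdot\operatorname{Im}\hat m(z).$$
These are functions of $W$. For $0<\alpha\le1/2$, let
$$\delta_n=C_*n^{-1/2}\{\log(p/\alpha)\}^{3/2},$$
where $C_*$ is a sufficiently large absolute constant. Let $\ell$ be the smallest eigenvalue of $V$. Let $\mathcal Z$ consist of the points $z=\ell(a+ib)/n$, with integers $|a|\le n^2$ and $1\le b\le n^2$, at which $\chi(z)\ge\delta_n$.

Let $\mathcal M$ be the set of nonnegative measures $\mu'$ on $[0,\infty)$ that have mass at most $2\|y\|^2/n$ and satisfy
$$|F_{\mu'}(\hat w(z))-\hat F(z)|\le\frac{\delta_n}{\chi(z)}\operatorname{Im}\hat F(z)\qquad\text{for all }z\in\mathcal Z .$$
The proposed bound is obtained from a convex program:
$$\hat\theta=1\Big/\sup_{\mu'\in\mathcal M}\mu'(\{0\}). \tag{2.2}$$
We set $\hat\theta=0$ if $\delta_n>1$, if $\mathcal M$ is empty, or if the supremum is zero.

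**Theorem 2.1** *For all $p>n$, all $\Sigma>0$ and all unit vectors $u$, we have $P_\Sigma(\hat\theta\le\theta)\ge1-\alpha$.*

### 2.2 Optimality at a given covariance matrix

For $p>n+1$, let $U$ be the connected component containing $0$ of
$$\Big\{w\in\mathbb C:\ \frac1n\sum_{j\ge1}\frac{\tau_j^2}{|\tau_j-w|^2}>1\Big\},$$
with the poles included. A *test function* on a domain symmetric about the real axis is a bounded holomorphic function $Q$ that is real on that axis and has $Q(0)=1$. Define
$$\Lambda(s)=\inf_Q\Big\{\frac1{\sigma^2}\sum_{j\ge1:\ \tau_j\in U}\mu_jQ(\tau_j)^2+s\sup_U|Q|^2\Big\}, \tag{2.3}$$
where $Q$ ranges over the test functions on $U$. This is a penalized Christoffel function of $\mu$ at zero. It is nondecreasing and concave, and $\Lambda(s)\ge s$.

For $K\ge2$, call $(\Sigma,u)$ *$K$-regular* if the following conditions hold:

(R1) $p\le n^K$ and $(u^t\Sigma u)(u^t\Sigma^{-1}u)\le K$.

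(R2) For some $\tau_*>0$, at least $(1+1/K)n$ eigenvalues of $\Sigma$ are at least $\tau_*$, and $\log|I+\Sigma/\tau_*|\le Kn$.

For suitable $K$, (R2) holds when the condition number is bounded and $p/n$ is bounded away from one and infinity. It continues to hold after adding $O(n/\log n)$ eigenvalues of polynomial size, or $O(n)$ arbitrarily small ones. It also holds for the eigenvalues $j^{-a}$, with $a>1$ and $p\ge2n$. Neither $K$ nor $\tau_*$ enters (2.2).

**Theorem 2.2** *For every $K$ and $\varepsilon>0$ there is $n_0$ such that, for $n\ge n_0$, $n^{-K}\le\alpha\le1/2$ and every $K$-regular pair,*
$$P_\Sigma\Big(\frac{\theta}{1+\Lambda(n^{-1/2+\varepsilon})}\le\hat\theta\le\theta\Big)\ge1-\alpha-\varepsilon .$$

Let $\mathcal O_u$ be the group of orthogonal matrices that fix $u$. Replacing $\Sigma$ by $O\Sigma O^t$, with $O\in\mathcal O_u$, changes neither $\theta$, nor $\Lambda$, nor the distribution of $\hat\theta$.

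**Theorem 2.3** *For every $K$ and $\varepsilon>0$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $(\Sigma,u)$ be $K$-regular. Let $\tilde\theta$ be any lower confidence bound with coverage at least $1-\alpha$ at all matrices $O\Sigma'O^t$, where $O\in\mathcal O_u$ and $\Sigma/2\le\Sigma'\le2\Sigma$. Then, for some $O\in\mathcal O_u$,*
$$P_{O\Sigma O^t}\Big(\tilde\theta\le\frac{\theta}{1+c_0\Lambda(n^{-1/2-\varepsilon})}\Big)\ge1-\alpha-\varepsilon .$$

By concavity, the two values of $\Lambda$ differ by a factor of at most $n^{2\varepsilon}$. Thus the single procedure (2.2) attains the best error exponent at every regular pair. This remains true against competitors that know $\Sigma$ up to a factor of two and a rotation about $u$.

The rotation cannot be omitted. For a fixed vector $b$, the inequality $\theta\ge(u^tb)^2/b^t\Sigma b$ gives a valid bound based on $b^tWb$. Its relative error is of order $n^{-1/2}$ if $b$ happens to equal $\Sigma^{-1}u$.

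### 2.3 Evaluation of the error

**Proposition 2.1** *Let $(\Sigma,u)$ be $K$-regular, $n\ge n_0(K)$ and $0<s\le1/2$. The constants below depend only on $K$, and in* (a) *also on $a$.*

(a) *If $\mu$ has no mass in $(0,a\tau_*)$, then $\Lambda(s)\le Cs^\omega$ for some $\omega>0$.*

(b) *If $\mu$ is carried by $0$ and $k$ positive points $t_1,\dots,t_k$, then $\Lambda(s)\le s\prod_i(2+C\tau_*/t_i)^2$.*

(c) *If $\mu=\sigma^2(\delta_0+\delta_t)$ with $0<t\le\tau_*$, then $\Lambda(s)\asymp\min\{1,s\tau_*^2/t^2\}$.*

(d) *In all cases,*
$$\Lambda(s)\le\sqrt s+C\sum_{j\ge1}\frac{\mu_j}{\sigma^2}\min\Big\{1,\frac{1+\tau_*/\tau_j}{\log^2(1/s)}\Big\}.$$

For example, let $p=2n$, $\Gamma=\operatorname{diag}(1,\dots,1,n^{-b})$ and $\mu=\delta_0+\delta_{n^{-b}}$. For $0\le b<1/4$, the optimal relative error is $n^{-1/2+2b+o(1)}$. For $b>1/4$, no valid bound is consistent uniformly over the rotations. The same statistic $\hat\theta$ attains all these rates. We have not optimized $C_*$ or $n_0$, and we make no claim about accuracy in small samples.

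## 3 Applications to precision estimation and classification

### 3.1 Dominance under the $L_0$-loss

Write $W=H_1LH_1^t$ with $H_1^tH_1=I_n$, and let $P_0=I-H_1H_1^t$. Kubokawa and Srivastava (2005) study estimators $\delta(\Phi)=H_1\Phi H_1^t$, which include multiples of the Moore-Penrose inverse $W^+$. Under their loss $L_0=\operatorname{tr}(\delta-\Sigma^{-1})^2$, adding $aP_0$ to $\delta(\Phi)$ changes the loss by
$$(p-n)(a^2-2aa_*),\qquad a_*=\frac{\operatorname{tr}P_0\Sigma^{-1}}{p-n}. \tag{3.1}$$
The best weight $a_*$ is the part of $\operatorname{tr}\Sigma^{-1}$ that their identity does not reach.

Let $\hat T$ be the sum of the bounds (2.2) for the $p$ coordinate vectors, each with $\alpha=n^{-15}$. Let $\hat a$ be the point of $[1/\operatorname{tr}W,\ n^3/\operatorname{tr}W]$ nearest to
$$\frac{\hat T}{p-n}-(1+n^{-1/3})\operatorname{tr}W^+ .$$

**Proposition 3.1** *Assume that $(1+1/K)n\le p\le Kn$ and $n\ge n_0(K)$. Then $\delta(\Phi)+\hat aP_0$ has strictly smaller $L_0$-risk than $\delta(\Phi)$ at every $\Sigma>0$ at which the latter risk is finite. If the condition number of $\Sigma$ stays bounded as $n\to\infty$, then $\hat a/a_*\to1$ in probability.*

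### 3.2 Quadratic discriminant scores

Consider populations $\mathcal N_p(m_i,\Sigma_i)$, $i=1,2$, with sample means $\bar x_i$ and Wishart matrices $W_i$ on $n_i$ degrees of freedom. The known-parameter benchmark of Kubokawa and Srivastava assigns a new observation $x$ to the population with the smaller score
$$\Delta_i=(x-m_i)^t\Sigma_i^{-1}(x-m_i).$$
Let $\hat\Delta_i$ be $\|x-\bar x_i\|^2$ times the bound (2.2), computed from $W_i$ in the direction of $x-\bar x_i$ with $\alpha=1/n_i$.

**Proposition 3.2** *Assume that $(1+1/K)n_i\le p\le Kn_i$, that the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/K,K]$, and that $x$ comes from either population. There is $\omega=\omega(K)>0$ such that, with probability tending to one, $|\hat\Delta_i/\Delta_i-1|\le p^{-\omega}$ for $i=1,2$.*

Outside an event of vanishing probability, the estimated rule therefore agrees with the benchmark whenever $|\log(\Delta_1/\Delta_2)|>3p^{-\omega}$. The benchmark omits the determinant terms, so it need not be the Bayes rule.

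## A Appendix

### A.1 Proof of Theorem 2.1

We may assume that $\delta_n\le1$. Put $L=\log(p/\alpha)$, $G=(V-zI)^{-1}$ and $w=\hat w(z)$.

For $i\ne j$, let $V'$ be $V$ without its $i$th and $j$th terms, and let $G'=(V'-zI)^{-1}$. In an ordered eigenbasis of $V'$, the coordinates of $g_i$ and $g_j$ are independent standard normal variables. Consider the partial sums of their centered squares and of their products. By the maximal Bernstein inequality, all these sums, for all pairs, are at most $C\sqrt{nL}$ in modulus on an event $\mathcal E$ of probability at least $1-\alpha/3$.

The function $x\mapsto(x-z)^{-1}$ has modulus at most $1/\operatorname{Im}z$ and total variation $\pi/\operatorname{Im}z$. Summation by parts and eigenvalue interlacing show that, on $\mathcal E$ and for every $z$, the matrix $B'=(g_k^tG'g_l/n)_{k,l\in\{i,j\}}$ satisfies
$$\|B'-\hat mI\|\le\kappa\operatorname{Im}\hat m,\qquad \kappa=C\sqrt{L/n}\big/\chi(z).$$
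If $\chi(z)\ge\delta_n$, then $\kappa$ is small. Since $\operatorname{Im}w=\operatorname{Im}\hat m/|\hat m|^2$, we obtain $\|B'^{-1}+wI\|\le2\kappa\operatorname{Im}w$.

By Woodbury's formula, the corresponding matrix formed with $G$ is $\{B'^{-1}+\operatorname{diag}(\tau_i,\tau_j)\}^{-1}$. Since $|\tau_k-w|\ge\operatorname{Im}w$, a Neumann series gives, for all $k$ and $l$,
$$\Big|\frac{g_k^tGg_l}{n}-\frac{1_{\{k=l\}}}{\tau_k-w}\Big|\le\frac{4\kappa\operatorname{Im}w}{|\tau_k-w||\tau_l-w|}. \tag{A.1}$$

Now expand $\hat F=\sum_{k,l}\sqrt{\mu_k\mu_l}\,g_k^tGg_l/n$. By (A.1), the diagonal sum is within $4\kappa\operatorname{Im}F_\mu(w)$ of $F_\mu(w)$. The array of off-diagonal terms has Euclidean norm at most $4\kappa\operatorname{Im}F_\mu(w)$.

Independent sign changes of the $g_j$ preserve their law, and leave $V$, $\mathcal Z$ and $\mathcal E$ unchanged. Given the vectors up to sign, the off-diagonal sum is thus a Rademacher chaos of order two. By hypercontractivity, it exceeds $t$ times its coefficient norm with probability at most $Ce^{-t/C}$. Since $|\mathcal Z|\le3n^4$, we may take $t=CL$ at a total cost of $\alpha/3$.

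For large $C_*$ we get $|\hat F-F_\mu(w)|\le\delta_n\operatorname{Im}F_\mu(w)/(2\chi)$ on $\mathcal Z$, which also gives $\operatorname{Im}F_\mu(w)\le2\operatorname{Im}\hat F$. Finally, $\sigma_{11}\le2\|y\|^2/n$ except with probability $\alpha/3$. Hence $P(\mathcal E\cap\{\mu\in\mathcal M\})\ge1-\alpha$, and $\hat\theta\le\theta$ on this event. ■

### A.2 The limiting domain and a transfer lemma

Theorems 2.2 and 2.3 are unaffected by separate rescalings of $y$ and $X$, so we take $\tau_*=\sigma^2=1$. Then $\mu$ has mass at most $K$. By interlacing, $\Gamma$ satisfies (R2) with the loss of one eigenvalue.

It suffices to show that every sequence of $K$-regular pairs with $n\to\infty$ has a subsequence along which the conclusions hold, with constants that may depend on the subsequence. Uniformity then follows by contradiction. We may also replace $\varepsilon$ by a fixed multiple of it.

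The measures $n^{-1}\sum_j\tau_j(1+\tau_j)^{-1}\delta_{\tau_j}$ are bounded and tight by (R2). Pass to a weak limit $\lambda$, and put
$$\Theta(w)=\int_{(0,\infty)}\frac{\tau(1+\tau)}{|\tau-w|^2}\lambda(d\tau),\qquad v(x)=\inf\{t>0:\Theta(x+it)<1\}.$$
Off the real axis, $\Theta$ is continuous and strictly decreasing in $|\operatorname{Im}w|$. Therefore $v$ is continuous. Condition (R2) gives $\Theta(0)\ge1+1/K$, so $v(0)>0$. Dominated convergence gives $v(x)=o(x)$ as $x\to\infty$.

Let $(x_-,x_+)$ be the component of $\{v>0\}$ that contains $0$. On the left half-plane, $\Theta$ increases with $\operatorname{Re}w$ and tends to zero at $-\infty$. Hence $x_-$ is finite and $v=0$ on $(-\infty,x_-]$. Let
$$U_\infty=\{x+it:\ x_-<x<x_+,\ |t|<v(x)\}.$$

Call a domain *$k$-close* if it is the component containing $0$ of $\{x+it:|t|<\tilde v(x)\}$, where $\tilde v$ is continuous and $|\tilde v-v|\le1/k$ on $[-k,k]$. Such domains are simply connected. The sums that define $U$ converge to $\Theta$ locally uniformly off the real axis, so $U$ is $k$-close for large $n$.

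As $k\to\infty$, $k$-close domains eventually contain each compact subset of $U_\infty$, and their boundaries approach each point of $\partial U_\infty$. Carathéodory's kernel theorem (Pommerenke, 1992, Theorem 1.8) therefore applies. Their Riemann maps onto the unit disc, normalized to vanish at $0$ with positive derivative, converge locally uniformly to the map $\varphi$ of $U_\infty$. The inverse maps converge as well. Each map carries the real points of its domain increasingly onto $(-1,1)$.

**Lemma A.1** *For $0<\varepsilon<1$ there are $x_0\in(0,x_+)$ and $k$ with the following property. Let $U_1,U_2$ be $k$-close, with Riemann maps $\varphi_1,\varphi_2$, and put $P=\operatorname{Re}\{(1+\varphi_2)/(1-\varphi_2)\}$. Both domains contain $[0,x_0]$, and $P\ge5/\varepsilon$ on $U_2\cap[x_0,\infty)$. For every test function $Q$ on $U_1$ with $B=\sup|Q|\le n$, there is a test function $\tilde Q$ on $U_2$ such that*
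$$|\tilde Q|\le|Q|\ \text{ on }[0,x_0],\qquad|\tilde Q|\le Bn^{3\varepsilon-\varepsilon P}\ \text{ on }U_2 .$$
*In particular, $|\tilde Q|\le1/n$ wherever $P\ge5/\varepsilon$.*

**Proof.** Choose $x_0$ with $\{1+\varphi(x_0)\}/\{1-\varphi(x_0)\}>5/\varepsilon$. The first assertions then hold for large $k$. Choose $r\in(\varphi(x_0),1)$ with $\{1-\varphi(x_0)\}/\{r-\varphi(x_0)\}<1+\varepsilon$.

Let $a$ run over the $N$ zeros of $Q$ in $\{|\varphi_1|\le r\}$, counted with multiplicity, and put
$$b_{i,a}=\frac{\varphi_i-\varphi_i(a)}{1-\overline{\varphi_i(a)}\varphi_i}.$$
Then $|Q|=Be^{-H}\prod_a|b_{1,a}|$, where $H$ is nonnegative and harmonic in $\{|\varphi_1|<r\}$. Evaluation at $0$ gives
$$e^{H(0)}\prod_a|\varphi_1(a)|^{-1}=B,\qquad H(0)+N\log(1/r)\le\log n .$$
For large $k$ and $x\in[0,x_0]$, Harnack's inequality yields
$$H(x)-H(0)\le H(0)\frac{2\varphi_1(x)}{r-\varphi_1(x)}\le(1+\varepsilon)H(0)\{P(x)-1\}.$$

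The zeros lie in a fixed compact subset of $U_\infty$. Uniformly in such $a$, the ratio $b_{2,a}/b_{1,a}$ tends to one in a complex neighborhood of $[0,x_0]$ as $k\to\infty$. Also, $P(x)-1\ge x/C$ on that interval. With $\kappa=\varepsilon\log(1/r)$ and $k$ large, we therefore have
$$\Big|\frac{\varphi_1(a)}{\varphi_2(a)}\Big|\le e^\kappa,\qquad\Big|\frac{b_{2,a}(x)}{b_{2,a}(0)}\Big|\le e^{\kappa\{P(x)-1\}}\Big|\frac{b_{1,a}(x)}{b_{1,a}(0)}\Big| .$$
Since $N\kappa\le\varepsilon\log n$, both claimed inequalities hold for
$$\tilde Q=\exp\Big[-\{(1+\varepsilon)H(0)+\varepsilon\log n\}\frac{2\varphi_2}{1-\varphi_2}\Big]\prod_a\frac{b_{2,a}}{b_{2,a}(0)} .$$
This function is real on the real axis because the zeros are symmetric. ■

### A.3 Proof of Theorem 2.2

With probability tending to one, $\|y\|^2\le2Kn$ and $\ell\ge1/C$. The second fact follows from $V\ge n^{-1}\sum_{\tau_j\ge1}g_jg_j^t$ and the standard bound for the smallest singular value of a rectangular Gaussian matrix. Consider any sequence of outcomes on which these inequalities, $\mathcal E$ and $\mu\in\mathcal M$ all hold. It suffices to prove the error bound along a subsequence.

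At most $n/4$ of the $\tau_j$ exceed $e^{4K}$. The other terms of $V$ have total trace $O(n)$ on $\mathcal E$. Thus at least $n/2$ eigenvalues of $V$, including $\ell$, are bounded by a constant. Along a subsequence, $\hat m$ converges locally uniformly to a function with positive imaginary part. Let $\bar w$ be the limit of $\hat w$.

Apply (A.1) to the identity $1+z\hat m=n^{-2}\sum_j\tau_jg_j^tGg_j$. In the limit, $Z(\bar w(z))=z$, where
$$Z(w)=w-w\int\frac{1+\tau}{\tau-w}\lambda(d\tau).$$
Direct calculation gives
$$\operatorname{Im}Z(w)=\{1-\Theta(w)\}\operatorname{Im}w,\qquad\frac{Z(w)-Z(w')}{w-w'}=1-\int\frac{\tau(1+\tau)\lambda(d\tau)}{(\tau-w)(\tau-w')} .$$
By the Cauchy-Schwarz inequality, $Z$ is injective on $\Omega=\{x+it:t>v(x)\}$. Hence $\bar w$ maps the upper half-plane conformally onto $\Omega$.

By Hurwitz's theorem, each compact subset of $\Omega$ is eventually contained in the image under $\hat w$ of a fixed compact set. Near that set, $\chi$ is bounded below and $\mathcal Z$ has mesh $O(1/n)$. For $\mu'\in\mathcal M$, put $R=F_{\mu'}-F_\mu$. Uniformly in $\mu'$, we have $|R(w)|\le C/\operatorname{dist}(w,[0,\infty))$. The constraints then give $R=O(\delta_n)$ on compact subsets of $\Omega$ and of its reflection.

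Apply the two-constants theorem to the disc of radius $1/2$ about $x_--1$, omitting two sufficiently short arcs of its boundary. It gives $|R|\le n^{-1/2+\varepsilon}$ on the concentric disc of radius $1/4$.

Use Lemma A.1 with $U_1=U$ and
$$U_2=\{x+it:|t|<v(x)+2\kappa(1+|x|)\},$$
where $\kappa>0$ is small and fixed. Take a symmetric polygonal Jordan curve with vertical sides at $x_--1$ and at a large $x_1$. Let its upper side lie strictly between the graphs of $v(x)$ and $v(x)+\kappa(1+|x|)$. We have $P(x)\to\infty$ and $v(x)=o(x)$ as $x\to\infty$. By Harnack's inequality, $x_1$ can therefore be fixed so that $P\ge5/\varepsilon$ on the whole right side. On the rest of the curve, $|R|\le n^{-1/2+\varepsilon}$.

Let $Q$ be a test function on $U$ with $B\le n$. Larger values of $B$ are irrelevant to $\Lambda(s)$ when $s\ge n^{-1/2}$. Put $f(w)=\tilde Q(w)^2(1-w/x_1)$. On the right side of the curve, $|fR|\le Cn^{-2}$. Cauchy's formula gives
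$$\Big|\int_{[0,x_1)}f\,d(\mu'-\mu)\Big|\le\frac1{2\pi}\oint|fR|\,|dw|\le CB^2n^{-1/2+7\varepsilon}.$$
Since $f(0)=1$ and $f\ge0$ on $[0,x_1)$, it follows that
$$\mu'(\{0\})\le1+\sum_{0<\tau_j\le x_0}\mu_jQ(\tau_j)^2+Kn^{-2}+CB^2n^{-1/2+7\varepsilon}.$$
Taking the supremum over $\mu'$ and the infimum over $Q$ gives $1/\hat\theta\le1+\Lambda(n^{-1/2+8\varepsilon})$ for large $n$. ■

### A.4 Proof of Theorem 2.3

Average $P_{O\Sigma O^t}$ over the Haar measure on $\mathcal O_u$. Under this mixture, $(y,V)$ has the law (2.1), and the conditional law of $Y$ given $(y,V)$ is free of $\Sigma$. It is therefore enough to find $\Sigma'$ between $\Sigma/2$ and $2\Sigma$ such that
$$\sigma'^2\ge1+c_0\Lambda(n^{-1/2-6\varepsilon}),\qquad \operatorname{TV}(\Sigma,\Sigma')\le\varepsilon, \tag{A.2}$$
where TV is the total variation distance between the laws of $(y,V)$. Indeed, the event $\{\tilde\theta\le1/\sigma'^2\}$ then has average probability at least $1-\alpha-\varepsilon$ over the rotations of $\Sigma$.

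Take $x_0$ and $k$ from Lemma A.1. Choose a $k$-close domain $U_1$ with compact closure in $U_\infty$, and a point $x_0'\in U_1$ with $x_0'>x_0$. Choose $D=\{|\varphi|<r'\}$, with $r'<1$, containing $\overline{U_1}$. By monotone convergence and compactness, there are $A>1$, $\eta>0$ and $0<\vartheta<1$ such that
$$\int_{(1/A,A)}\frac{\tau(1+\tau)}{|\tau-\zeta|^2+\eta^2}\lambda(d\tau)>\vartheta^{-2}\qquad\text{for all }\zeta\in\bar D .$$

**Step 1: producing eigenvectors that carry no signal.** Cut $(1/A,A)$ into $O(n^{0.9})$ intervals of length at most $n^{-0.9}$. Within each interval, group the eigenvalues into blocks of size $N+1$, where $N=\lceil n^{0.05}\rceil$. There are $O(n/N)$ blocks, and $o(n)$ of these eigenvalues are left over.

In the span of each block, choose a line containing the projection of $\beta=\Gamma^{-1}c$. Let $\mathcal G$ be the product of the orthogonal groups of the complements of these lines within their blocks. Let $\Gamma_0$ be the average of $O\Gamma O^t$ over $\mathcal G$. Let $\Sigma_0$ have design covariance $\Gamma_0$ and the same $\beta$ and $\sigma^2$ as $\Sigma$.

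On block $b$, the matrix $\Gamma_0$ has an eigenvalue $\bar\tau_b$ with $N$ eigenvectors orthogonal to $\beta$. We call these eigenvectors, and their vectors $g_j$ in (2.1), *idle*. The remaining eigenvector carries the entire $\mu$-mass of the block. All eigenvalues stay in their original intervals. For large $n$,
$$\Theta_0(\zeta):=\frac Nn\sum_b\frac{\bar\tau_b^2}{|\bar\tau_b-\zeta|^2+\eta^2}\ge\vartheta^{-2}\qquad\text{on }\bar D. \tag{A.3}$$

Let $E_b$ be the restriction of $\Gamma_0^{-1/2}(\Gamma-\Gamma_0)\Gamma_0^{-1/2}$ to block $b$. Then $\|E_b\|=O(n^{-0.9})$, and $OE_bO^t$ has mean zero. Rotations in $\mathcal G$ preserve the conditional law of $y$ given $X$. Thus the likelihood ratio of the $\mathcal G$-mixture of $\Sigma$ with respect to $\Sigma_0$ has second moment
$$\prod_b\mathrm E_O|I-E_bOE_bO^t|^{-n/2}.$$
The logarithm of each integrand is $(n/2)\operatorname{tr}E_bOE_bO^t+O(Nn^{-2.6})$. Its first term has mean zero and modulus $O(Nn^{-0.8})$. Each factor is therefore at most $\exp(CN^2n^{-1.6})$, and the product is at most $\exp(CNn^{-0.6})$. Hence $\operatorname{TV}(\Sigma,\Sigma_0)\to0$.

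**Step 2: choosing a rank-one perturbation.** For now, let $\tau_j,\mu_j$ and $c$ refer to $\Sigma_0$. Let $J$ index the non-idle eigenvectors with $0<\tau_j\le x_0'$. Put $r_j(w)=\tau_j/(\tau_j-w)$, and for $a\in\mathbb R^J$ put $h_a=\sum_J\sqrt{\mu_j}a_jr_j$. Define
$$\rho=\max\Big\{h_a(0):\ \|a\|\le1,\ \sup_{\partial D}|h_a|\le n^{-1/4}\Big\}\le\sqrt K .$$
By the Hahn-Banach theorem, there are a vector $a^*$ and a complex measure $\nu$ on $\partial D$ with
$$h_a(0)=a^ta^*+\operatorname{Re}\int h_a\,d\nu\ \text{ for all }a,\qquad\|a^*\|+n^{-1/4}\|\nu\|=\rho .$$
Thus $a_j^*=\sqrt{\mu_j}Q(\tau_j)$, where $Q(\tau)=1-\operatorname{Re}\int\tau(\tau-\zeta)^{-1}\nu(d\zeta)$. This function extends to a test function on $U_1$, on which $|Q|+|Q'|\le C(1+n^{1/4}\rho)$.

Step 1 moved the $\mu$-mass by at most $n^{-0.9}$. For the original $\Sigma$, the sum of $\mu_jQ(\tau_j)^2$ over $0<\tau_j\le x_0$ is therefore at most $2\rho^2+Cn^{-1.3}$. Lemma A.1, with $U_2=U$, gives
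$$\Lambda(n^{-1/2-6\varepsilon})\le C(\rho^2+n^{-1/2}). \tag{A.4}$$
If $\rho^2\le n^{-1/2}$, then (A.2) follows by increasing $\sigma^2$ by a small multiple of $n^{-1/2}$, with $\beta$ and $\Gamma$ fixed.

Otherwise, take a maximizing $a$ and put $d=\Gamma_0^{1/2}a$. Let $\Sigma_t$ be $\Sigma_0$ with its lower block replaced by $\Gamma_t=\Gamma_0+tdd^t$. Define
$$h_t(w)=c^t(\Gamma_t-wI)^{-1}d,\qquad k_t(w)=d^t(\Gamma_t-wI)^{-1}d .$$
The Sherman-Morrison formula gives $h_t=h_a/(1+tk_0)$ and, for $0\le t\le1$,
$$\sigma_t^2=1+\frac{t\rho^2}{1+t\|a\|^2}\ge1+t\rho^2/2 .$$

Since $k_0$ is bounded on $\partial D$, there is a fixed $t_0>0$ such that, for $t\le t_0$, we have $|h_t|\le2n^{-1/4}$ on $\partial D$, and the eigenvalues of $\Gamma_t$ on the span of $J$ lie in $D$. Moreover, $\Sigma_0\le\Sigma_t\le\{1+t(1+K)\}\Sigma_0$. By (A.4), it remains to prove
$$\operatorname{TV}(\Sigma_0,\Sigma_t)\le Ct\qquad(0\le t\le t_0). \tag{A.5}$$
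A small fixed $t$ then gives (A.2).

**Step 3: the transform.** Fix $t$, and let $\tau_j,\mu_j,r_j$ now refer to $\Sigma_t$. The idle eigenvectors are unchanged. With $a=\Gamma_t^{-1/2}d$, we have $\|a\|\le1$ and
$$h:=h_t=\sum_J\sqrt{\mu_j}a_jr_j,\qquad k:=k_t=\sum_Ja_j^2r_j .$$
For $\xi\in\mathbb R^n$ and an $n\times n$ matrix $S>0$, put $e=\exp\{i\xi^ty-(n/2)\operatorname{tr}SV\}$. Rational functions of $w$ will be evaluated at the matrix $w=-S^{-1}$. Gaussian integration gives
$$\Psi_t:=\mathrm E_te=\prod_j|I+\tau_jS|^{-1/2}\exp\Big\{-\frac12\sum_j\mu_j\xi^t(I-r_j)\xi\Big\}.$$
For scalar $w$, we have $\sum_j\mu_j(1-r_j)=\sigma_{11}-c^t(\Gamma_t-wI)^{-1}c$. It follows that
$$\frac{d}{dt}\log\Psi_t=-\frac12(\operatorname{tr}k+\xi^th^2\xi). \tag{A.6}$$

The functional $\mathrm E^*[\,\cdot\,]=\mathrm E_t[\,\cdot\,e]/\Psi_t$ factorizes over the $g_j$. Under it, $g_j$ has mean $i\sqrt{\mu_j}(I-r_j)\xi$ and covariance $I-r_j$. We shall construct a random variable $\Xi_t$, not depending on $(\xi,S)$, such that
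$$\mathrm E^*\Xi_t=-(\operatorname{tr}k+\xi^th^2\xi),\qquad\mathrm E_t|\Xi_t|\le C. \tag{A.7}$$
The construction is measurable in $t$. By (A.6), $\Psi_t-\Psi_0$ is then the Fourier-Laplace transform of a signed measure of total variation at most $Ct$. Uniqueness of the transform gives (A.5).

**Step 4: polynomials in the idle vectors.** Let $M=\lceil\log^2n\rceil$ and $\bar r_b=\bar\tau_b/(\bar\tau_b-w)$. For a formal polynomial
$$\psi=\sum_{m=1}^{2M}\sum_{b_1,\dots,b_m}\psi_m(b_1,\dots,b_m)\,\bar r_{b_1}\cdots\bar r_{b_m},$$
put $\|\psi\|=\sum_m(m+1)(n/N)^{m/2}\|\psi_m\|_2$. This norm is submultiplicative.

Let $X_j=I-g_jg_j^t$. Define the random matrix $T(\psi)$ by replacing each monomial with the average of $X_{j_1}\cdots X_{j_m}$ over distinct idle indices, with $j_i$ in block $b_i$. Then $\mathrm E^*T(\psi)=\psi(w)$. We claim that, for real coefficients and large $n$,
$$\mathrm E\|T(\psi)\|_F^2\le4n\|\psi\|^2,\qquad\mathrm E\{\operatorname{tr}T(\psi)\}^2\le8\|\psi\|^2. \tag{A.8}$$

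By the triangle inequality, it suffices to treat one degree $m$. Since $M^2=o(N)$, the coefficients of the products $X_{j_1}\cdots X_{j_m}$ have sum of squares at most $2N^{-m}\|\psi_m\|_2^2$. Products with different index sets are orthogonal. For equal index sets, use
$$\mathrm E(X_j)_{ab}(X_j)_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.$$
The expected Frobenius inner products of one product with its $m!$ reorderings are thus nonnegative. Their sum counts the walks $(i_0,\dots,i_m)$ in $\{1,\dots,n\}$, each taken with a reordering and reorientation of its labelled steps that is again a walk from $i_0$ to $i_m$.

To the $2m$ ends of the steps, add two ends labelled $i_0$ and $i_m$. Each rearrangement determines a pairing of ends with equal labels, and it can be recovered from that pairing. By Wick's formula, the number of such pairings is $\mathrm E\prod_{l=0}^m\gamma_{i_l}^2$, for independent standard normal $\gamma_i$. Summing over walks gives $n(n+2)\cdots(n+2m)\le2n^{m+1}$.

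For traces the walks are closed and no ends are added. A pairing then determines the rearrangement up to $2m$ choices, so the sum is at most $4mn^m$. The Cauchy-Schwarz inequality now proves (A.8).

**Step 5: expanding $h$ and $k$.** For $\zeta\in\bar D$, take weights $\pi_b(\zeta)$ that sum to one and are proportional to the terms in (A.3). Put
$$l_\zeta=\sum_b\frac{\pi_b(\zeta)}{\bar\tau_b}\bar r_b,\qquad q_\zeta=\sum_b\pi_b(\zeta)\Big(1-\frac\zeta{\bar\tau_b}\Big)\bar r_b,\qquad L_M(\zeta)=l_\zeta\sum_{m=0}^{M-1}q_\zeta^m .$$
By (A.3),
$$\frac nN\sum_b\pi_b^2\Big|1-\frac{\zeta}{\bar\tau_b}\Big|^2\le\frac1{\Theta_0(\zeta)}\le\vartheta^2 .$$
Hence $\|q_\zeta^m\|\le(m+1)\vartheta^m$. Similarly, $\|l_\zeta\|\le2/\eta$. Also $\|\bar\partial l_\zeta\|\le C$, because $|\bar\partial\pi_b|\le C\pi_b$. In particular, $L_M(\zeta)$ and $L_{2M}(\zeta)$ have bounded norms.

As functions of $w$, we have $1-q_\zeta=(\zeta-w)l_\zeta$, and so
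$$L_M(\zeta)=\frac{1-q_\zeta^M}{\zeta-w},\qquad\bar\partial L_M(\zeta)=Mq_\zeta^{M-1}\bar\partial l_\zeta .$$
Writing $q_j=q_{\tau_j}$, we obtain the exact decompositions
$$h=h^\circ+\sum_J\sqrt{\mu_j}a_jr_jq_j^M,\qquad k=k^\circ+\sum_Ja_j^2r_jq_j^{2M}, \tag{A.9}$$
where $h^\circ=\sum_J\sqrt{\mu_j}a_j\tau_jL_M(\tau_j)$ and $k^\circ=\sum_Ja_j^2\tau_jL_{2M}(\tau_j)$. Clearly $\|k^\circ\|\le C$.

The Cauchy-Pompeiu formula gives another expression for the function $h^\circ$:
$$h^\circ=-\frac1{2\pi i}\oint_{\partial D}h(\zeta)L_M(\zeta)\,d\zeta+\frac M\pi\iint_Dh(\zeta)\,q_\zeta^{M-1}\bar\partial l_\zeta\,d^2\zeta .$$
We represent $h^\circ$ by the real parts of the coefficients on the right. Since $\iint_D|h|\le C\sum_J\sqrt{\mu_j}|a_j|\tau_j\le C$, this representation has
$$\|h^\circ\|\le Cn^{-1/4}+CM^2\vartheta^M\le C'n^{-1/4}.$$

**Step 6: constructing $\Xi_t$.** Write $g_0=(g'+g'')/\sqrt2$, with $g',g''$ independent and standard normal. Put
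$$f_1=\sqrt2g'/\sigma_t,\qquad f_2=\sqrt2g''/\sigma_t,\qquad f_{js}=\sqrt{\mu_j}f_s-g_j\quad(j\in J,\ s=1,2).$$
These vectors are independent of the idle ones. Step 3 gives $\mathrm E^*f_s=i\xi$, $\mathrm E^*f_{js}=i\sqrt{\mu_j}r_j\xi$ and
$$\mathrm E^*f_{j1}f_{l2}^t=-\sqrt{\mu_j\mu_l}\,r_j\xi\xi^tr_l+\delta_{jl}(I-r_j).$$
Define
$$\begin{aligned}\Xi_t={}&-\operatorname{tr}T(k^\circ)+f_1^tT(h^\circ h^\circ)f_2+2\sum_{j\in J}a_jf_1^tT(h^\circ q_j^M)f_{j2}\\&+\sum_{j,l\in J}a_ja_l\big\{f_{j1}^tT(q_j^Mq_l^M)f_{l2}-\delta_{jl}\operatorname{tr}T(q_j^{2M})\big\}.\end{aligned}$$
By (A.9), the values of $\mathrm E^*$ on the four terms are
$$-\operatorname{tr}k^\circ,\quad-\xi^t(h^\circ)^2\xi,\quad-2\xi^th^\circ(h-h^\circ)\xi,\quad-\xi^t(h-h^\circ)^2\xi-\operatorname{tr}(k-k^\circ).$$
They add up to the expression in (A.7).

By (A.8), the first term has bounded $L^2$ norm, and the second has $L^2$ norm at most $C\sqrt n\|h^\circ\|^2=O(1)$. The last two have norm at most $p\,n^{O(1)}\vartheta^M$, which tends to zero by (R1). This proves (A.7), and with it the theorem. ■

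### A.5 Proofs of the propositions

**Proof of Proposition 2.1.** Take $\tau_*=\sigma^2=1$. By (R2), $U$ contains a disc about $0$ whose radius depends only on $K$. Moreover, $U\subset\{\operatorname{Re}w>-A\}$ for some $A=A(K)$, since
$$\sup_{\tau>0}\frac{\tau^2}{(\tau+A)^2\log(1+\tau)}\to0\qquad\text{as }A\to\infty .$$
Thus $|w+2A|\ge\max(A,|w|)$ on $U$.

For (a), the function $Q=\{1+w/(2A)\}^{-k}$ gives $\Lambda(s)\le K\{1+a/(2A)\}^{-2k}+4^ks$, and we optimize over $k$. For (b), use $Q=\prod_i[(1-w/t_i)/\{1+w/(2A)\}]$.

The upper bound in (c) follows from (b) and from $Q=1$. The lower bound follows from $\Lambda(s)\ge s$ unless $t$ is small. For small $t$, either $|Q(t)|\ge1/2$, or Cauchy's estimate forces $\sup_U|Q|\ge1/(Ct)$.

For (d), use $Q=\sin(k\sqrt x)/(k\sqrt x)$ with $x=w/(w+2A)$ and $k=\frac14\log(1/s)$. On $U$, we have $|Q|\le e^k$. ■

**Proof of Proposition 3.1.** The joint density of the nonzero eigenvalues $\ell_i$ of $W$ and of $H_1$ is proportional to
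$$\prod_i\ell_i^{(p-n-1)/2}\prod_{i<j}(\ell_i-\ell_j)\exp\{-\tfrac12\operatorname{tr}H_1LH_1^t\Sigma^{-1}\};$$
see Kubokawa and Srivastava (2005, Section A.1). Condition on the column space of $W$, and let $H_0$ be an orthonormal basis determined by that space. Then $H_0^tWH_0$ is an $n$-dimensional Wishart matrix with $p$ degrees of freedom and precision matrix $H_0^t\Sigma^{-1}H_0$. Each diagonal entry of its inverse is the corresponding precision entry divided by a $\chi^2_{p-n+1}$ variable.

Consequently, outside an event of probability $O(n^{-14})$,
$$\Big|\frac{(p-n)\operatorname{tr}W^+}{\operatorname{tr}H_1^t\Sigma^{-1}H_1}-1\Big|\le n^{-2/5},\qquad\hat T\le\operatorname{tr}\Sigma^{-1},\qquad\operatorname{tr}W\ge\|\Sigma\|.$$
These inequalities imply $\hat a\le a_*$, and hence $\hat a^2-2\hat aa_*\le-(\operatorname{tr}W)^{-2}$. On the exceptional event, the same quantity is at most $n^6(\operatorname{tr}W)^{-2}$.

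The ratio $\operatorname{tr}W/\operatorname{tr}\Sigma$ is a convex combination of $\chi_n^2$ variables. Jensen's inequality gives $\mathrm E(\operatorname{tr}W)^{-4}\le C(n\operatorname{tr}\Sigma)^{-4}$, and Markov's inequality gives $P(\operatorname{tr}W\le2n\operatorname{tr}\Sigma)\ge1/2$. By the Cauchy-Schwarz inequality, the expectation of (3.1) is at most
$$(p-n)(n\operatorname{tr}\Sigma)^{-2}\{-1/8+O(n^{-1})\},$$
uniformly in $\Sigma$. This proves the dominance.

If the condition number is bounded, Theorem 2.2 and Proposition 2.1(a) apply uniformly to the coordinate vectors. Each of the $p$ bounds is then consistent in ratio, and all are below their targets with probability tending to one. Thus $\hat T/\operatorname{tr}\Sigma^{-1}\to1$ in probability. Since $a_*\asymp\operatorname{tr}\Sigma^{-1}/p$, the truncation is inactive with probability tending to one, and $\hat a/a_*\to1$. ■

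**Proof of Proposition 3.2.** The vector $x-\bar x_i$ is independent of $W_i$. Conditionally on it, Theorem 2.2 and Proposition 2.1(a) show that $\hat\Delta_i$ estimates $(x-\bar x_i)^t\Sigma_i^{-1}(x-\bar x_i)$ with polynomially small relative error. The square root of this quantity differs from $\sqrt{\Delta_i}$ by at most $\|\Sigma_i^{-1/2}(\bar x_i-m_i)\|=O_P(1)$. Finally, $\Delta_i\ge p/C$ with probability tending to one. ■
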